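# Structured Best Arm Identification: The Optimal Overhead over the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence identification of the best arm when the payoffs are a regular function of noisy observables. This covers minimax games of any depth, with transpositions. Let $T^*$ be the characteristic time in the instance-dependent lower bound, and let $w$ be the size of the largest minimal proof set. We give an algorithm whose expected sample complexity at every risk level $\delta$ is at most $(1+\varepsilon)T^*\log(1/\delta)+O_\varepsilon(wT^*\log\log T^*)$. The bound has no other dependence on the number of observables, the number of arms or the depth. We prove that it is optimal up to a universal constant as a function of $T^*$, $w$ and $\delta$, including the iterated logarithm. We also show that the factor $w$ is necessary in every game tree.

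## 1 Introduction

Choosing a move in a minimax game whose terminal values can only be sampled is an instance of structured best arm identification, a model introduced by Huang, Ajallooeian, Szepesvári and Müller (2017). The payoffs of $K$ arms are a known function $f(\mu)$ of the means of $L$ noisy observables. The learner must name the best arm with error probability at most $\delta$.

Huang et al. give the lower bound $T^*(\mu)\log(1/(4\delta))$, where $T^*(\mu)$ is the value of an allocation problem. Their main theorem says that, for regular $f$, the algorithm LUCB-micro stops with probability $1-\delta$ within
$$O\big(H(\mu)\,(\log(L/\delta)+\log\log H(\mu))\big)$$
observations. The hardness $H(\mu)$ has one term for each observable and can be of order $LT^*(\mu)$. They leave this gap open. The finite-confidence bounds for trees of Teraoka et al. (2014), Garivier et al. (2016) and Kaufmann and Koolen (2017) are also sums over all leaves.

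General pure exploration methods attain $T^*\log(1/\delta)$ as $\delta\to0$ (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). Their finite-confidence analyses (Degenne et al., 2019; Poiani et al., 2025) have remainders that are polynomial in $L$ and superlinear in $T^*$. If the leading constant is given up, the remainder can be nearly linear in $T^*$. Up to logarithms it is $L^3T^*$ in Chen et al. (2017a). Under an extra assumption it is $LT^*\log(LT^*)$ in Tuynman and Degenne (2025). All of these bounds pay for every observable.

We show that the overhead is governed by the *width* $w$ of $f$, the size of its largest minimal proof set (Section 2). The width is at most $\sqrt L$ in a complete alternating tree, and it can be $O(\log L)$ with transpositions. Our main result (Section 5) is an algorithm that satisfies, for every regular map,
$$\mathbb E[T]\le(1+\varepsilon)\,T^*(\mu)\log(1/\delta)+C\varepsilon^{-7}\,w\,T^*(\mu)\log\log T^*(\mu).\tag{1}$$
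Two lower bounds precede it. An overhead of order $wT^*$ is unavoidable in every game whose first moves share no leaves (Section 3). For each $w$ there are games in which the whole right side of (1) is necessary, up to a universal constant (Section 4). Section 6 applies these results to games and gives examples where (1) improves the earlier bounds polynomially and exponentially.

The closest precedent for the role of $w$ is noiseless. In the priced information model of Charikar et al. (2002), the extremal competitive ratio of a monotone Boolean function is the size of its largest minimal certificate (Cicalese and Laber, 2011). Cicalese and Milanič (2008) treat game trees and value-dependent prices.

Our algorithm also borrows from the bandit literature. Separating a guess from its verification follows Karnin (2016) and Chen et al. (2017a). Degenne et al. (2019) treat the lower bound as a zero-sum game, and Tuynman and Degenne (2025) allocate against the worst point of a confidence box. Kaufmann and Koolen (2021) observed that a stopping threshold need only pay for the coordinates that define one alternative. The step that removes $L$ from our *sampling* cost is to explore according to the minimizing player's strategy in the zero-sum game.

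### 1.1 Notation

We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The indicator vector of $A\subset[L]$ is $\mathbf 1_A$, and $\mathbb I\{\cdot\}$ is the indicator of an event. Logarithms are natural unless a base is shown. The symbols $C$ and $c_0$ denote positive universal constants, which may change from line to line.

## 2 Problem setup

There are $K\ge2$ arms and $L$ observables, which we call leaves. Leaf $i$ yields independent $1$-subgaussian observations with unknown mean $\mu_i\in[0,1]$. Some bound on the range is needed for a result like (1), since inspecting a leaf costs one observation however large its gap is. An instance is *Gaussian* if all observations are normal with unit variance.

The learner knows $f:\mathbb R^L\to\mathbb R^K$. It samples leaves adaptively, stops after $T$ observations and returns an arm $J$. It is *$\delta$-admissible* if, whenever $f(\mu)$ has a unique largest coordinate, it stops almost surely and returns that coordinate with probability at least $1-\delta$. Throughout we make the structural assumption of Huang et al.

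**Assumption (Regularity).** For all $j\in[K]$ and all $x\le x'$ in $\mathbb R^L$, we have $f_j(x)\le f_j(x')$, and $[f_j(x),f_j(x')]\subset[x_i,x'_i]$ for some $i\in[L]$.

**Minimax games.** Huang et al. show that the payoff map of a minimax game with transpositions is regular. The converse also holds, and it lets us use their proof sets for any regular map.

Let $\mathcal B_j^-$ consist of the inclusion-minimal sets $P$ with $f_j(\mathbf 1_P)=1$. Let $\mathcal B_j^+$ consist of the minimal sets $Q$ with $f_j(\mathbf 1_{[L]\setminus Q})=0$. These are the minimal *lower* and *upper proof sets* of arm $j$. The **width** $w$ is the largest size of any of these sets, over all arms.

**Proposition 1.** For every $j\in[K]$ and $x\in\mathbb R^L$,
$$f_j(x)=\max_{P\in\mathcal B_j^-}\min_{i\in P}x_i=\min_{Q\in\mathcal B_j^+}\max_{i\in Q}x_i .$$

This is a case of the max-min representation of continuous selections (Bartels et al., 1995). We include a short proof. Proofs not given in the main text are in the appendices.

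**The characteristic time.** Suppose that $f_1(\mu)>f_2(\mu)\ge\dots\ge f_K(\mu)$. Call $\lambda\in\mathbb R^L$ an *alternative* if $f_1(\lambda)\le\max_{j\ne1}f_j(\lambda)$, and define
$$T^*(\mu)=\min\Big\{\sum_i n_i:\ n\ge0,\ \ \tfrac12\sum_i n_i(\lambda_i-\mu_i)^2\ge1\text{ for every alternative }\lambda\Big\}.\tag{2}$$
The lower bound $\tau^*(\mu)$ of Huang et al. is $T^*(\mu)\log(1/(4\delta))$. With $\Delta=f_1(\mu)-f_2(\mu)$ and $c=(f_1(\mu)+f_2(\mu))/2$, their hardness is
$$H(\mu)=\sum_i\min\{(\mu_i-c)^{-2},4\Delta^{-2}\}.$$

**Proposition 2.** Let $D\subset[L]$ and $h_i>0$ for $i\in D$. If arm 1 is the unique best arm at every $\lambda$ with $|\lambda_i-\mu_i|<h_i$ for all $i\in D$, then $T^*(\mu)\le2\sum_{i\in D}h_i^{-2}$. Moreover,
$$\max\{8,2\Delta^{-2}\}\le T^*(\mu)\le\min\{2H(\mu),8Kw\Delta^{-2}\}.$$

**Remark (Ties).** As in Huang et al., the alternatives in (2) include ties. When arms share leaves, ties can fill an open set. The lower bound $\tau^*$ then applies to learners that announce a winner with probability at most $\delta$ on tied instances. Our algorithm has this property. Our lower bounds do not assume it.

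## 3 Lower bound: Separated games

Call $f$ *separated* if different arms depend on disjoint sets of leaves. This includes all trees, and it allows arbitrary transpositions below each first move.

**Theorem 3 (The width is necessary).** Let $f$ be any separated regular map, and let $0<\delta\le\rho\le0.1$. For every $\delta$-admissible learner there is a Gaussian instance with $T^*(\mu)\le96L$ on which
$$\mathbb P\Big(T>\frac{wT^*(\mu)}{72}\log\frac1{6\rho}\Big)>\rho .$$
On the instance obtained for $\rho=0.1$, we also have $\mathbb E[T]\ge c_0T^*(\mu)(\log(1/\delta)+w)$.

The proof hides one decisive leaf in a largest proof set. The allocation in (2) may depend on the position of that leaf, whereas the learner has to search for it. Chen et al. (2017a) use this kind of search problem to obtain a factor $L$ in their general model.

## 4 Lower bound: The iterated logarithm

With two arms, adapting to an unknown gap costs an iterated logarithm (Farrell, 1964). One might hope to pay this cost once, in addition to the width. In general the two costs multiply.

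**Theorem 4 (Matching lower bound).** There is a universal $\mathcal T_0$ such that, for all integers $w\ge1$ and all $\mathcal T\ge\mathcal T_0$, some game of width $w$ has the following property. For every $\delta\le0.1$ and every $\delta$-admissible learner, there is a Gaussian instance with $T^*(\mu)\le\mathcal T$ and
$$\mathbb E[T]\ge c_0\,\mathcal T\big(\log(1/\delta)+w\log\log\mathcal T\big).$$
If $w\ge\mathcal T$, the game can be a tree of depth three.

The game consists of $w$ blocks of leaves, with gaps on many scales. For an integer $S$ and $k\in[S]$, put
$$g_k=S^{-k},\qquad Z=\sum_{k=1}^S g_k^2,\qquad p_k=g_k^2/Z.$$
A *plain block* has $n$ Gaussian leaves whose means are drawn independently, each being $1/2-g_k$ with probability $p_k$. A *spoiled block* is a plain block in which the mean of one uniformly chosen leaf is changed to $1/2+g_S$.

**Lemma 5.** Let $S\ge625$ and $n\ge25S^{2S}$. Suppose that a randomized adaptive test takes at most $M'$ observations, accepts a plain block with probability at least $0.8$, and accepts a spoiled block with probability at most $0.2$. Then $M'\ge nS\log S/(40Z)$.

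The factor $\log S$ is a form of the gap entropy of ordinary bandits (Chen et al., 2017b; see also Aronow et al., 2026, and Yao et al., 2026). In our game one plain block certifies the answer, so $T^*$ is typically $O(nS/Z)$. The learner, however, pays the cost in Lemma 5 on the order of $w$ times.

## 5 Upper bound

Fix $\varepsilon\in(0,1]$, and set $m=\lceil50/\varepsilon\rceil$ and $\eta=1/m$. The algorithm uses two procedures. Each call to a procedure has its own independent observations.

**Clocks and intervals.** A procedure runs in continuous time. It keeps a clock $s_i$ for each leaf, initially zero, and chooses the rates $\dot s_i\ge0$. Leaf $i$ is observed whenever $s_i$ reaches a positive integer, so the procedure takes at most $\sum_i s_i$ observations.

The observations of each leaf are split into consecutive batches of sizes
$$b_1=m,\qquad b_{k+1}=b_k+\lfloor b_k/m\rfloor .$$
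The leaf carries an interval $[\ell_i,u_i]$, initially $[0,1]$. When batch $k$ is completed, with sample mean $\bar Y_{i,k}$, the endpoints are replaced by the projections onto $[0,1]$ of
$$\bar Y_{i,k}\mp\sigma_k/\sqrt{b_k},\qquad \sigma_k=2\sqrt{\log(k+1)} .$$
The rates will change only when an interval changes. A procedure is therefore an ordinary sequential sampling rule.

These intervals involve neither $L$ nor $\delta$, and many of them may miss their means. We control only their accumulated errors. Regard all observations as drawn in advance, so that each interval is a function of its clock reading $s\in[0,\infty)$. Define
$$d_i(s)=\operatorname{dist}(\mu_i,[\ell_i,u_i]),\qquad \operatorname{err}_i(s)=\max\{|\ell_i-\mu_i|,|u_i-\mu_i|\},\qquad X_i=\tfrac12\int_0^\infty d_i(s)^2\,ds.$$
The variables $X_i$ are independent and do not depend on the rates.

**Lemma 6.** For every leaf $i$, we have $\mathbb E\exp(X_i/(1+\eta))\le e$, and hence $\mathbb EX_i\le2$. For every $h\in(0,1]$,
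$$\mathbb E\int_0^\infty\mathbb I\{\operatorname{err}_i(s)>h\}\,ds\le Cmh^{-2}\log\big(m\log(e/h)\big).$$

**The zero-sum games.** For $\theta\in[0,1]$, define the vectors
$$v^-_i(P,\theta)=\tfrac12\mathbb I\{i\in P\}(\theta-u_i)_+^2,\qquad v^+_i(Q,\theta)=\tfrac12\mathbb I\{i\in Q\}(\ell_i-\theta)_+^2 .$$
They estimate the evidence that one observation gives against the claims $\min_{i\in P}\mu_i\ge\theta$ and $\max_{i\in Q}\mu_i\le\theta$, respectively.

Each procedure specifies a compact family of claims $z$, with a continuous payoff vector $v(z)$ and a set of leaves $A(z)$. The minimax theorem gives a value $\gamma\ge0$, a probability vector $\omega$ on the leaves, and a finitely supported distribution $y$ on the claims, such that
$$\langle\omega,v(z)\rangle\ge\gamma\quad\text{for all }z,\qquad\mathbb E_{z\sim y}\,v_i(z)\le\gamma\quad\text{for all }i.\tag{3}$$
Put $q_i=y\{z:i\in A(z)\}$. Sampling by $\omega$ collects evidence. Sampling by $q$ improves the intervals that keep $\gamma$ small. The total mass of $q$ will be at most $2w$, however many leaves there are.

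**Verify$(a,\alpha)$.** The claims are the triples $z=(P,Q,\theta)$ with $P\in\bigcup_{j\ne a}\mathcal B_j^-$, $Q\in\mathcal B_a^+$ and $\theta\in[0,1]$. Set $v(z)=v^-(P,\theta)+v^+(Q,\theta)$ and $A(z)=P\cup Q$. Run the clocks at rates
$$\dot s_i=\omega_i+\frac{\eta q_i}{2w}.$$
Accept when the integral of $\gamma$ over the elapsed time reaches $\beta=(1+\eta)(\log(1/\alpha)+2w)$. The rates sum to at most $1+\eta$.

**Nominate$(t)$.** For a fixed $\theta$, the claims are the pairs $z=(j,P)$ with $j\in[K]$ and $P\in\mathcal B_j^-$. Set $v(z)=v^-(P,\theta)$ and $A(z)=P$. The value $\gamma(\theta)$ of this game is continuous in $\theta$, and $\gamma(0)=0$. Let $\bar\theta$ be the largest $\theta\in[0,1]$ with $\gamma(\theta)\le mw/t$. Using the solution of the game at $\bar\theta$, run the clocks at rates
$$\dot s_i=\omega_i+q_i/w.$$
After time $t$, draw $(j,P)$ from the time average of $y$ and return $j$. The rates sum to at most $2$.

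> **Algorithm 1.** For epochs $r=1,2,\dots$:
> 1. Let $a_r$ be the output of a new call to Nominate$(2^r)$.
> 2. If $a_r$ has no verifier yet, create Verify$\big(a_r,\delta/(r(r+1))\big)$.
> 3. Run the verifier of $a_r$ for a further $m2^r$ units of time. As soon as it accepts, stop and return $a_r$.

**Proposition 7 (Correctness).** On every instance, the probability that Algorithm 1 returns an arm that is not the unique best arm is at most $\delta$.

For the rest of this section, arm 1 is the unique best arm, $T^*=T^*(\mu)$, and $n$ attains the minimum in (2). The next lemma is the main step. It says that a claim can look hard to refute only if its own leaves have inaccurate intervals.

**Lemma 8.** There are random functions $\phi_i(s)\ge0$, not depending on the rates, such that
$$\Phi:=\sum_i n_i\int_0^\infty\phi_i(s)\,ds\qquad\text{satisfies}\qquad\mathbb E\Phi\le Cm^5T^*\log\log T^*,$$
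and the following hold for all clock readings, all $P\in\bigcup_{j\ne1}\mathcal B_j^-$, all $Q\in\mathcal B_1^+$ and all $\theta\in[0,1]$:
$$\langle n,v^-(P,\theta)+v^+(Q,\theta)\rangle\ge1-5\eta-\sum_{i\in P\cup Q}n_i\phi_i(s_i),\tag{4}$$
$$2\langle n,v^-(P,\theta)\rangle\ge1-\sum_{i\in P}n_i\phi_i(s_i)\qquad\text{if }\theta\ge f_1(\mu).\tag{5}$$

Averaging over $y$ turns the error terms into $\sum_i n_iq_i\phi_i(s_i)$. Each clock runs at a rate at least proportional to $q_i$, so the time integral of this sum is bounded by a multiple of $\Phi$. This controls both procedures.

**Lemma 9.**

(a) Verify$(1,\alpha)$ accepts within time $(T^*\beta+2mw\Phi)/(1-5\eta)$.

(b) Let $t_0=Cm^6wT^*\log\log T^*$, with $C$ large enough. For $t\ge t_0$, Nominate$(t)$ returns arm 1 with probability at least $1-3\eta$.

**Theorem 10 (Upper bound).** For every regular $f$, every $\delta\in(0,1)$ and every $\varepsilon\in(0,1]$, Algorithm 1 is $\delta$-admissible. On every instance with a unique best arm,
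$$\mathbb E[T]\le(1+\varepsilon)\,T^*(\mu)\log(1/\delta)+C\varepsilon^{-7}\,w\,T^*(\mu)\log\log T^*(\mu).$$

**Remark.** By Proposition 2, the leading term is always $O(H(\mu)\log(1/\delta))$. The second term can exceed the LUCB-micro bound when $H(\mu)$ is much smaller than $wT^*$. To get both guarantees, run the two algorithms side by side at risk $\delta/2$, give LUCB-micro a fraction of order $\varepsilon$ of the observations, and return the first answer. This preserves the form of Theorem 10, and it preserves the bound of Huang et al. within a factor $O(1/\varepsilon)$.

## 6 Consequences for minimax games

Taking $\varepsilon=1$ in Theorem 10 and combining it with Theorems 3 and 4 gives the following. The infima are over $\delta$-admissible learners, and $\mu$ ranges over Gaussian instances with a unique best arm.

**Corollary 11.** Let $\delta\le0.1$. For all $w\ge1$ and $\mathcal T\ge\mathcal T_0$, with universal implied constants,
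$$\sup_{f\text{ of width }w}\ \inf\ \sup_{T^*(\mu)\le\mathcal T}\mathbb E_\mu[T]=\Theta\Big(\mathcal T\big(\log(1/\delta)+w\log\log\mathcal T\big)\Big).$$
For each separated game and each $\mathcal T\ge96L$,
$$c_0\big(\log(1/\delta)+w\big)\le\inf\ \sup_{T^*(\mu)\le\mathcal T}\frac{\mathbb E_\mu[T]}{T^*(\mu)}\le C\big(\log(1/\delta)+w\log\log\mathcal T\big).$$

The theorem of Huang et al. bounds $T$ with probability $1-\delta$. We obtain a bound of that kind as well.

**Corollary 12.** For every regular $f$ and $\delta\le0.1$, there is a $\delta$-admissible learner that, with probability at least $1-\delta$, returns the best arm within $CwT^*\log(1/\delta)\log\log T^*$ observations.

*Proof.* Run $k=\lceil8\log(1/\delta)\rceil$ independent copies of Algorithm 1, with risk $1/8$ and $\varepsilon=1$, taking observations in turn. Stop when more than half have returned the same arm. If all copies finish without a majority, return any arm.

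By Theorem 10 and Markov's inequality, each copy returns the best arm within $CwT^*\log\log T^*$ observations with probability at least $3/4$. By Hoeffding's inequality, more than half do so with probability at least $1-e^{-k/8}\ge1-\delta$. ∎

By Theorem 3 with $\rho=\delta$, the product $wT^*\log(1/\delta)$ is necessary here for every separated game.

**Complete trees.** The alternating binary tree of even depth has $w=\sqrt L$. Let $\Delta=L^{-1/4}$. Give the leaves under move 1 the mean $(1+\Delta)/2$, and those under move 2 the mean $(1-\Delta)/2$. Choose $P\in\mathcal B_1^-$ and $Q\in\mathcal B_2^+$. Move all but one leaf of $P$ to $1$, and all but one leaf of $Q$ to $0$. By minimality of $P$ and $Q$, the payoffs do not change.

Proposition 2, with $D=P\cup Q$ and $h_i=|\mu_i-1/2|$, gives $T^*=\Theta(\sqrt L)$. In contrast, $H(\mu)=\Theta(L^{3/2})$. The refined hardness that Huang et al. give for trees has the same order, because the reply to move 2 that avoids $Q$ holds a quarter of the leaves, each contributing $4\Delta^{-2}$. Their bounds are thus of order $L^{3/2}\log(L/\delta)$, and a remainder $LT^*$ is also of order $L^{3/2}$. Theorem 10 gives
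$$O\big(\sqrt L\log(1/\delta)+L\log\log L\big).$$

**Transpositions.** Let $\psi_0$ be a single leaf, and define
$$\psi_{k+1}=\max\{\min(x,x'),\ \min(x,\psi_k),\ \min(x',\psi_k')\}.$$
Here $x,x'$ are new leaves and $\psi_k,\psi_k'$ are disjoint copies. Every minimal proof set is either $\{x,x'\}$, or one of these two leaves together with a minimal proof set of one copy. Hence $\psi_k$ has width $k+1$ and depends on at least $2^k$ leaves.

Take two disjoint copies as the first moves, with leaf means $3/4$ and $1/4$. Then $H(\mu)=16L$, while $w$ and $T^*$ are $O(\log L)$. At fixed $\delta$, the LUCB-micro bound is of order $L\log L$, and ours is polylogarithmic in $L$.

## 7 Discussion and Conclusions

**The gap between the earlier bounds.** For complete trees with branching factor $\kappa$ and even depth $d$, Huang et al. point to a gap of order $\kappa^{d/2}$ between their bounds. This number is the width. Any bound that holds with probability $1-\delta$ loses this factor on some instance, for every $\delta\le0.1$. In expectation, the width multiplies only a term that is independent of $\delta$.

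**What remains open.** Our optimality statements concern the worst instance with a given bound on $T^*$. A particular instance may be easier. For a particular separated game, a factor $\log\log\mathcal T$ remains between the bounds in Corollary 11. We have not optimized the power of $\varepsilon$. Finally, the games in (3) range over all proof sets, and we make no claim about the time needed to solve them.

## Appendix A: Proofs for Section 2

**Proof of Proposition 1.** Regularity with $x=x'$ shows that $f_j(x)$ is always a coordinate of $x$. In particular, both families of proof sets are nonempty and have nonempty members. Applying regularity to the coordinatewise minimum and maximum of two vectors shows that $f_j$ is $1$-Lipschitz in the supremum norm.

For $s<t$, let $x^{A,s,t}$ equal $t$ on $A$ and $s$ elsewhere. The ratio $(f_j(x^{A,s,t})-s)/(t-s)$ is continuous on the connected set $\{s<t\}$ and takes values in $\{0,1\}$. It is therefore constant, and equal to $f_j(\mathbf 1_A)$.

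For $P\in\mathcal B_j^-$, we have $x\ge x^{P,s,t}$ when $t=\min_{i\in P}x_i$ and $s$ is small enough. Hence $f_j(x)\ge\min_{i\in P}x_i$. Symmetrically, $f_j(x)\le\max_{i\in Q}x_i$ for $Q\in\mathcal B_j^+$.

Let $\theta=\max_P\min_{i\in P}x_i$. The set $A=\{i:x_i>\theta\}$ contains no lower proof set, so $f_j(\mathbf 1_A)=0$. Its complement thus contains some $Q\in\mathcal B_j^+$, and $\max_{i\in Q}x_i\le\theta$. Both identities follow. ∎

**Proof of Proposition 2.** Every alternative differs from $\mu$ by at least $h_i$ at some $i\in D$. So the allocation $n_i=2h_i^{-2}$ on $D$, and zero elsewhere, is feasible.

For the upper bounds, let $D$ be the union of a lower proof set attaining $f_1(\mu)$ and of upper proof sets attaining $f_j(\mu)$, one for each $j\ne1$. Then $|D|\le Kw$, and we may take $h_i=|\mu_i-c|\ge\Delta/2$.

For the lower bounds, note that an alternative within supremum distance $h$ of $\mu$ forces $T^*\ge2h^{-2}$. The constant vector $1/2$ is an alternative within distance $1/2$. Lowering to $f_2(\mu)$ all coordinates that lie in $[f_2(\mu),f_1(\mu)]$ gives an alternative within distance $\Delta$. ∎

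## Appendix B: Proofs for Section 3

We use the standard combination of the divergence decomposition and the Bretagnolle–Huber inequality (see Huang et al., 2017, Appendix B). Suppose that a run ends almost surely under Gaussian instances $\mu$ and $\lambda$, and takes $N_i$ observations of leaf $i$. Then every event $E$ determined by the run satisfies
$$\mathbb P_\mu(E)+\mathbb P_\lambda(E^c)\ge\tfrac12\exp\Big(-\tfrac12\sum_i\mathbb E_\mu[N_i](\mu_i-\lambda_i)^2\Big).\tag{6}$$

**Proof of Theorem 3.** Let $g=1/(2\sqrt L)$, and let $D$ be a minimal proof set of size $w$. We construct an instance $\mu^0$ with unique best arm 2, and instances $\mu^i$, $i\in D$, with unique best arm 1. After relabelling the arms there are two cases. Any mean not specified is zero.

*Case $D\in\mathcal B_1^+$.* In $\mu^0$, put $D$ at $1/2-g$ and the other leaves of arm 1 at $1$. Choose $Q\in\mathcal B_2^+$ and $p\in Q$. Put $p$ at $1/2$ and the leaves of arm 2 outside $Q$ at $1$. By minimality, $f_1(\mu^0)=1/2-g$ and $f_2(\mu^0)=1/2$. Obtain $\mu^i$ by raising leaf $i$ to $1/2+g$. Every upper proof set of arm 1 contains $i$ or a leaf of mean $1$.

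*Case $D\in\mathcal B_2^-$.* In $\mu^0$, put $D$ at $1/2+g$. Choose $P\in\mathcal B_1^-$ and $p\in P$. Put $p$ at $1/2$ and the rest of $P$ at $1$. Then $f_1(\mu^0)=1/2$ and $f_2(\mu^0)=1/2+g$. Obtain $\mu^i$ by lowering leaf $i$ to $1/2-g$. Every lower proof set of arm 2 contains $i$ or a leaf of mean $0$.

Now perturb $\mu^i$ by less than $g/2$ at $i$ and $p$, by less than $1/4$ at the leaves of mean $0$ or $1$, and arbitrarily elsewhere. Arm 1 stays strictly above, and all other arms stay strictly below, the level $1/2+g/2$ in the first case and $1/2-g/2$ in the second. Proposition 2 gives
$$T^*(\mu^i)\le16g^{-2}+32L=96L.$$

Truncate the learner after $M=w\log(1/(6\rho))/(3g^2)$ observations. Under $\mu^0$, some $i\in D$ is observed at most $M/w$ times in expectation. Applying (6) to $\mu^0$, $\mu^i$ and $E=\{T\le M,\ J=1\}$ gives
$$2\delta+\mathbb P_{\mu^i}(T>M)\ge\tfrac12e^{-2g^2M/w}=\tfrac12(6\rho)^{2/3}>3\rho .$$
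Since $M\ge wT^*(\mu^i)\log(1/(6\rho))/72$, the first claim follows.

For $\rho=0.1$, this gives $\mathbb E_{\mu^i}T\ge c_0wT^*(\mu^i)$. Applying (6) to the full run, with the two instances exchanged, gives $\mathbb E_{\mu^i}T\ge2L\log(1/(4\delta))$. Averaging these two bounds proves the second claim. ∎

## Appendix C: Proofs for Section 4

**Proof of Lemma 5.** Mark a uniformly random leaf of a plain block. For $k\in[S]$, let $\mathbb Q_k$ be the law obtained by setting its mean to $1/2-g_k$. Let $\mathbb Q_0$ be the law obtained by setting it to $1/2+g_S$, which gives a spoiled block. Let $\tau$ be the number of observations of the marked leaf, and let $E$ be the event of acceptance.

Under $\mathbb Q_k$, the vector of means has density $U_k/(np_k)$ with respect to its law in a plain block, where $U_k$ counts the leaves of mean $1/2-g_k$. In a plain block $U_k$ is binomial, and $np_k\ge25$. The total variation distance is therefore at most $\frac12(np_k)^{-1/2}\le0.1$. Hence $\mathbb Q_k(E)\ge0.7$.

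Set
$$t_k=\frac1{100g_k^2},\qquad t'_k=\frac{\log S}{8g_k^2}.$$
The laws $\mathbb Q_k$ and $\mathbb Q_0$ differ only in the mean of the marked leaf, and by at most $2g_k$. The event $E\cap\{\tau\le t_k\}$ depends on that leaf's observations only through the first $\lfloor t_k\rfloor$ of them. By Pinsker's inequality, its probabilities under the two laws differ by at most $g_k\sqrt{t_k}=0.1$. Therefore
$$\mathbb Q_k(\tau>t_k)\ge0.7-0.2-0.1=0.4.$$

The windows $(t_k,t'_k]$ are disjoint, so the numbers $\pi_k=\mathbb Q_0(t_k<\tau\le t'_k)$ sum to at most one. Under $\mathbb Q_0$, the likelihood ratio of the first $\lfloor t'_k\rfloor$ observations of the marked leaf has second moment at most $\exp(4g_k^2t'_k)=\sqrt S$. By Cauchy–Schwarz,
$$\mathbb Q_k(t_k<\tau\le t'_k)\le S^{1/4}\sqrt{\pi_k}.$$
Since $\sum_k\sqrt{\pi_k}\le\sqrt S$, we get
$$\sum_k\mathbb Q_k(\tau>t'_k)\ge0.4S-S^{3/4}\ge0.2S.$$

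By conditioning on the mean of each leaf in turn, the expected number of observations on a plain block equals $\sum_knp_k\mathbb E_{\mathbb Q_k}[\tau]$. As $np_kt'_k=n\log S/(8Z)$, this is at least $nS\log S/(40Z)$. ∎

**Proof of Theorem 4.** Take $S=\lfloor\sqrt{\log\mathcal T}\rfloor$ and $n=\lfloor\mathcal TZ/(180S)\rfloor$. We have $S^{-2}\le Z\le1$ and $\mathcal T\ge e^{S^2}$. For $\mathcal T_0$ large enough, the hypotheses of Lemma 5 therefore hold, and
$$\mathcal T/360\le nS/Z\le\mathcal T/180 .$$

The leaves are $0$ and the pairs $(b,i)\in[w]\times[n]$, where $b$ is the block. Arm $0$ has payoff $x_0$. Each $\mathbf i\in[n]^w$ is a further arm, with payoff $\min_b x_{b,i_b}$. This game has width $w$.

If $w\ge\mathcal T$, we may merge the further arms into one arm with payoff $\min_b\max_i x_{b,i}$. This gives a tree of depth three, whose width is $\max(w,n)=w$. The argument below applies to both games.

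Suppose that $\mathbb E_\mu T\le M/20$ on all Gaussian instances with $T^*(\mu)\le\mathcal T$. We prove two lower bounds on $M$.

*The term in $w$.* Put $\mu_0=1/2$ and draw the blocks independently. Under $\mathbb P^0$, all blocks are spoiled. The best arm is then unique and is not arm $0$, so $\mathbb P^0(J=0)\le0.1$. Under $\mathbb P^b$, block $b$ is plain and the others are spoiled. Arm $0$ is then the unique best arm, and Proposition 2 gives
$$T^*(\mu)\le8g_S^{-2}+8\sum_i(1/2-\mu_{b,i})^{-2}.$$
The right side has expectation at most $9nS/Z\le\mathcal T/20$. Two applications of Markov's inequality yield
$$\mathbb P^b(T\le M,\ J=0)\ge1-0.05-0.05-\delta\ge0.8 .$$

Truncate the learner after $M$ observations. Choose a block $b$ that receives at most $M/w$ of them in expectation under $\mathbb P^0$. To test an unknown block, place it in position $b$, and simulate leaf $0$ and the other blocks, all spoiled. Accept if the truncated learner returns arm $0$, or as soon as it requests more than $10M/w$ observations from block $b$. Otherwise reject.

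This test accepts a plain block with probability at least $0.8$. It accepts a spoiled block with probability at most $0.1+0.1$. Lemma 5 gives
$$M\ge\frac{wnS\log S}{400Z}\ge c_0w\mathcal T\log\log\mathcal T .$$

*The term in $\delta$.* Let $g^2=32/\mathcal T$. Put $\mu_0=1/2+g$, put $\mu_{b,1}=1/2$ for all $b$, and set the other means to zero. Proposition 2, applied to leaf $0$ and block 1, gives $T^*\le16g^{-2}+8n\le\mathcal T$. Lowering $\mu_0$ to $1/2-g$ produces a different unique best arm. By (6),
$$M/20\ge\mathbb E_\mu T\ge\frac{\mathcal T}{64}\log\frac1{4\delta}.$$
Averaging the two bounds on $M$ completes the proof. ∎

## Appendix D: Proofs for Section 5

**Proof of Lemma 6.** Fix $i$ and let $\xi_k=\sqrt{b_k}\,|\bar Y_{i,k}-\mu_i|$. These variables are independent, and $\mathbb P(\xi_k>x)\le2e^{-x^2/2}$. The interval from batch $k$ is in force for $b_{k+1}\le(1+\eta)b_k$ clock units. During that period,
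$$d_i\le(\xi_k-\sigma_k)_+/\sqrt{b_k},\qquad\operatorname{err}_i\le(\xi_k+\sigma_k)/\sqrt{b_k}.$$
The initial interval has $d_i=0$. Hence $X_i/(1+\eta)\le\frac12\sum_k(\xi_k-\sigma_k)_+^2$. Moreover,
$$\mathbb Ee^{(\xi_k-\sigma_k)_+^2/2}=1+\int_0^\infty xe^{x^2/2}\,\mathbb P(\xi_k>\sigma_k+x)\,dx\le1+\frac{2e^{-\sigma_k^2/2}}{\sigma_k^2}\le1+\frac1{(k+1)^2}.$$
The product of these bounds over $k\ge1$ is at most $e$. Jensen's inequality then gives $\mathbb EX_i\le1+\eta$.

For the second claim, note that $b_{k+1}\ge(1+\eta/2)b_k$, so $b_{k+2m}\ge2b_k$. Thus every range $[x,2x)$ contains at most $2m$ batch sizes, and $k\le2m\log_2b_k$.

Call $k$ *early* if $h^2b_k\le4\sigma_k^2=16\log(k+1)$. If $x=h^2b_k\ge1$, then $k+1\le6m\log(e/h)\log(ex)$. For an early $k$ this gives
$$x\le16\log\big(6m\log(e/h)\big)+16\log\log(ex),$$
and hence $x\le C\log(m\log(e/h))$. Summing over dyadic ranges, the initial interval and the early intervals together last at most $Cmh^{-2}\log(m\log(e/h))$ clock units.

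For any other $k$, the event $\operatorname{err}_i>h$ requires $\xi_k>h\sqrt{b_k}/2$. The expected contribution of these intervals is at most $\sum_k4b_ke^{-h^2b_k/8}$. Summing over dyadic ranges again bounds this by $Cmh^{-2}$. ∎

**Proof of Proposition 7.** Suppose that $f_a(\mu)\le f_j(\mu)$ for some $j\ne a$, and let $\theta=f_a(\mu)$. By Proposition 1, there are $P\in\mathcal B_j^-$ and $Q\in\mathcal B_a^+$ with $\mu_i\ge\theta$ on $P$ and $\mu_i\le\theta$ on $Q$.

For this fixed claim $z=(P,Q,\theta)$, each of $v_i^-$ and $v_i^+$ is at most $d_i^2/2$. At most one of them is nonzero, because $\ell_i\le u_i$. By (3) and $\omega_i\le\dot s_i$,
$$\int\gamma\,dt\le\sum_{i\in P\cup Q}\int\tfrac12d_i(s_i)^2\,\dot s_i\,dt\le\sum_{i\in P\cup Q}X_i .$$
By Lemma 6, independence and Markov's inequality, Verify$(a,\alpha)$ ever accepts with probability at most $e^{2w-\beta/(1+\eta)}=\alpha$.

At most one verifier is created in each epoch, and its observations are independent of the nominations. The total error probability is therefore at most $\sum_r\delta/(r(r+1))=\delta$. ∎

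**Proof of Lemma 8.** With $P$ and $Q$ ranging as in the statement, define
$$F(\theta)=\min_Q\tfrac12\sum_{i\in Q}n_i(\mu_i-\theta)_+^2,\qquad G(\theta)=\min_P\tfrac12\sum_{i\in P}n_i(\theta-\mu_i)_+^2 .$$
Given $(P,Q,\theta)$, move to $\theta$ the means in $Q$ that are above $\theta$ and the means in $P$ that are below it. By Proposition 1 the result is an alternative, even if $P$ and $Q$ intersect. Feasibility of $n$ thus gives $F+G\ge1$ on $[0,1]$.

*Step 1: finitely many thresholds.* The function $G$ is continuous and nondecreasing, with $G(0)=0$. Since $F(f_1(\mu))=0$, we have $G(f_1(\mu))\ge1$. Choose
$$0=\theta_0<\theta_1<\dots<\theta_m\le f_1(\mu)\quad\text{with}\quad G(\theta_k)=k\eta,$$
and put $\theta_{m+1}=1$. Then
$$G(\theta_k)+F(\theta_{k+1})\ge1-\eta\qquad(0\le k\le m).\tag{7}$$
For $k<m$ this follows from $F+G\ge1$ at $\theta_{k+1}$. For $k=m$ it follows from $G(\theta_m)=1$.

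*Step 2: the functions $\phi_i$.* For $k\in[m]$, set $g_{ik}=\max\{|\mu_i-\theta_k|,\,1/\sqrt{T^*}\}\le1$. Define
$$\phi_i(s)=\sum_{k=1}^m g_{ik}^2\,\mathbb I\{\operatorname{err}_i(s)>\eta g_{ik}\}.$$
Lemma 6 with $h=\eta g_{ik}$, together with $T^*\ge8$, gives
$$\mathbb E\int_0^\infty\phi_i(s)\,ds\le Cm^4\log\big(m\log(em\sqrt{T^*})\big)\le Cm^5\log\log T^* .$$
Since $\sum_in_i=T^*$, the bound on $\mathbb E\Phi$ follows.

*Step 3: one leaf.* We claim that, for $0\le k\le m+1$,
$$(\theta_k-u_i)_+^2\ge(1-2\eta)(\theta_k-\mu_i)_+^2-2\eta/T^*-\phi_i(s_i).\tag{8}$$
Let $x=(\theta_k-\mu_i)_+$. We need (8) only for $k\le m$, and we prove it in that range. It is trivial when $x=0$, which covers $k=0$. Otherwise $k\in[m]$ and $g_{ik}=\max\{x,1/\sqrt{T^*}\}$. If $\operatorname{err}_i>\eta g_{ik}$, then $\phi_i\ge x^2$ and the right side of (8) is nonpositive. In the remaining case,
$$(\theta_k-u_i)_+^2\ge(x-\eta g_{ik})_+^2\ge x^2-2\eta xg_{ik}\ge x^2-2\eta(x^2+1/T^*).$$
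The same argument gives, for $1\le k\le m+1$,
$$(\ell_i-\theta_k)_+^2\ge(1-2\eta)(\mu_i-\theta_k)_+^2-2\eta/T^*-\phi_i(s_i).\tag{9}$$
Here the case $k=m+1$ is trivial, because $(\mu_i-1)_+=0$.

*Step 4: summation.* Let $\theta\in[\theta_k,\theta_{k+1}]$ with $0\le k\le m$. The vector $v^-$ is nondecreasing in $\theta$, and $v^+$ is nonincreasing. Sum (8) at $\theta_k$ and (9) at $\theta_{k+1}$ with weights $n_i/2$ to get
$$\langle n,v^-(P,\theta)\rangle\ge(1-2\eta)G(\theta_k)-\eta-\tfrac12\sum_{i\in P}n_i\phi_i(s_i),$$
$$\langle n,v^+(Q,\theta)\rangle\ge(1-2\eta)F(\theta_{k+1})-\eta-\tfrac12\sum_{i\in Q}n_i\phi_i(s_i).$$
Adding these and using (7) proves (4). If $\theta\ge f_1(\mu)$, we may take $k=m$ in the first inequality. Since $1-3\eta\ge1/2$, this proves (5). ∎

**Proof of Lemma 9.** (a) Averaging (4) over $y$ and using (3) gives, at every moment,
$$T^*\gamma\ge\mathbb E_{z\sim y}\langle n,v(z)\rangle\ge1-5\eta-\sum_in_iq_i\phi_i(s_i).$$
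We have $q_i\le2mw\,\dot s_i$. Integrating up to time $t$ and changing variables in each term yields
$$T^*\int_0^t\gamma\ge(1-5\eta)t-2mw\Phi .$$
The integral therefore reaches $\beta$ by the stated time.

(b) Put $\kappa=mw/t$. Fix $P^*\in\mathcal B_1^-$ on which all means are at least $f_1(\mu)$.

Consider first a moment with $\bar\theta<f_1(\mu)$. Then $\bar\theta<1$, so $\gamma(\bar\theta)=\kappa$ by continuity. By (3),
$$\kappa\le\langle\omega,v^-(P^*,\bar\theta)\rangle\le\tfrac12\sum_{i\in P^*}d_i(s_i)^2\,\dot s_i .$$
The total length of these moments is thus at most $\sum_{i\in P^*}X_i/\kappa$. Its expectation is at most $2w/\kappa=2\eta t$.

At any other moment, let $p$ be the mass that $y$ puts on pairs with $j\ne1$. Apply (5) to those pairs, and use $v^-\ge0$ for the others. By (3),
$$2T^*\kappa\ge2\,\mathbb E_{z\sim y}\langle n,v(z)\rangle\ge p-\sum_in_iq_i\phi_i(s_i).$$
Since $q_i\le w\dot s_i$, the integral of $p$ over these moments is at most $2mwT^*+w\Phi$.

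The probability of a wrong nomination is therefore at most
$$2\eta+\frac{2mwT^*+w\,\mathbb E\Phi}{t}.$$
By Lemma 8, this is at most $3\eta$ for $t\ge t_0$. ∎

**Proof of Theorem 10.** Generate in advance all the nominations $a_1,a_2,\dots$ and all the observations of each arm's verifier. These objects are mutually independent. Let $R$ be the first epoch with $a_R=1$, and let $V$ be the running time that the verifier of arm 1 needs in order to accept.

By Lemma 9(b), $\mathbb ER\le\log_2t_0+2$. Jensen's inequality gives
$$\mathbb E\log(R(R+1))\le2\log(\log_2t_0+3)\le Cmw\log\log T^* .$$
By Lemma 9(a) with $\alpha=\delta/(R(R+1))$, and Lemma 8,
$$\mathbb EV\le\frac{1+\eta}{1-5\eta}\,T^*\log(1/\delta)+Ct_0 .\tag{10}$$

Fix an integer $k\ge1$. Let $N$ be the smaller of $k$ and the epoch in which the algorithm stops. Define
$$U=\sum_{r\le N}2^r,\qquad W=\sum_{r\le N}2^r\,\mathbb I\{a_r\ne1\}.$$
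The event $\{N\ge r\}$ is independent of $a_r$, and the epochs with $2^r<t_0$ contribute at most $2t_0$ to $W$. Lemma 9(b) thus gives
$$\mathbb EW\le2t_0+3\eta\,\mathbb EU.$$

In each epoch $r<N$ with $a_r=1$, the verifier of arm 1 runs for time $m2^r$ without accepting. Hence $\sum_{r<N}2^r\le\eta V+W$, and
$$U=2+2\sum_{r<N}2^r\le2+2\eta V+2W.$$
Since $U$ is bounded, $6\eta\le1/2$ and $t_0\ge1$, the last two displays imply $\mathbb EU\le4\eta\,\mathbb EV+12t_0$.

The number of observations in the first $N$ epochs is at most $2U+(1+\eta)(V+mW)$. Its expectation is at most
$$(1+\eta)\mathbb EV+6\,\mathbb EU+4mt_0\le(1+25\eta)\mathbb EV+Cmt_0 .$$
Letting $k\to\infty$, the bound on $\mathbb EU$ shows that the algorithm stops almost surely. With Proposition 7, this proves admissibility. By monotone convergence, the last display also bounds $\mathbb E[T]$.

Finally, insert (10). For $\eta\le1/50$,
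$$\frac{(1+25\eta)(1+\eta)}{1-5\eta}\le1+50\eta\le1+\varepsilon,$$
and $mt_0\le C\varepsilon^{-7}wT^*\log\log T^*$. This proves the theorem. ∎
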